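# Symmetric Penalties Characterize Spherical and Root-Energy Losses in Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper loss is minimized by the true distribution, but propriety does not say how wrong forecasts are ranked. Buchweitz, Romano and Tibshirani showed that most losses in common use are biased in this respect: some prefer forecasts that are too sharp, and others prefer forecasts that are too flat. We determine all proper losses that have no such bias, meaning that every location or scale error costs exactly as much as the opposite error. Apart from measurability and polynomial growth, we assume nothing about the loss. On the real line, the solutions are exactly the nonnegative mixtures of a one-parameter family of root-energy losses, and the mixing measure is unique. The family includes spherical loss, a normalized continuous ranked probability loss, and a logarithmic energy loss. In two or more dimensions, spherical loss is the only solution. It follows that no integrable quantile weight removes the bias of continuous ranked probability loss, and that exactly one of the solutions resists hedging under log-symmetric shifts of a normal scale.

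## 1 Introduction

Probabilistic forecasts are usually fitted and compared by means of a proper loss function, or scoring rule (Gneiting and Raftery, 2007). Typically none of the competing forecasts is correct, so the winner depends on which errors the loss treats leniently.

Buchweitz et al. (2025) made this concrete. They compared two forecasts whose scales are wrong by the factors $\sigma$ and $1/\sigma$. Continuous ranked probability (CRP) and energy losses always prefer the sharper forecast. Quadratic and Dawid–Sebastiani losses always prefer the flatter one, and logarithmic loss can go either way. These preferences are visible in the rankings of real epidemic and retail forecasters. Among the losses they examined, only spherical loss treats both location and scale errors symmetrically. They tried to repair CRP loss with threshold weights, found that this fails, and left quantile weights open.

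The question behind these findings is *which proper losses are free of such bias*. Proper losses are as plentiful as concave functions on the space of distributions, so examples cannot settle it. In this paper we answer it by a classification.

### 1.1 Summary of main results

Write $\ell(F,G)$ for the expected loss of the forecast $F$ when the target has distribution $G$. A *location-scale error* is a map $A(x)=Sx+b$ on $\mathbb R^n$, with $S$ symmetric positive definite. Let $AG$ be the distribution of $A(Y)$ for $Y\sim G$. We call $\ell$ **balanced** if

$$
\ell(AG,G)=\ell(A^{-1}G,G)\quad\text{for every target }G\text{ and every location-scale error }A. \tag{1}
$$

On the line, this says that shifts by $b$ and $-b$ cost the same, and that rescalings by $\sigma$ and $1/\sigma$ about any center cost the same. For translation invariant losses the center is immaterial, and (1) is exactly the symmetry in all location and scale families studied by Buchweitz et al. (2025).

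Our standing assumption is that the loss is *tempered*, a measurability and growth condition given in Section 2. We do not assume that it is continuous, local, of kernel form, or invariant in any way.

The answer on the line involves the *root-energy losses* $\ell_\beta$. Up to positive factors and additive constants they are as follows, where $X,X'\sim F$ are independent and $f$ is the density of $F$.

| Parameter | Loss |
|---|---|
| $\beta=-1$ | $-f(y)/\lVert f\rVert_2$ (spherical loss) |
| $-1<\beta<0$ | $-\mathbb E\lvert X-y\rvert^\beta\big/\sqrt{\mathbb E\lvert X-X'\rvert^\beta}$ |
| $\beta=0$ | $\mathbb E\log\lvert X-y\rvert-\tfrac12\mathbb E\log\lvert X-X'\rvert$ |
| $0<\beta\le2$ | $\mathbb E\lvert X-y\rvert^\beta\big/\sqrt{\mathbb E\lvert X-X'\rvert^\beta}$ |

**Theorem 1 (Real line).** *A tempered loss on $\mathbb R$ is proper and balanced if and only if*

$$
\ell(F,y)=\int_{[-1,2]}\ell_\beta(F,y)\,d\nu(\beta)+B(y)
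$$

*for a finite nonnegative measure $\nu$ and a function $B$ of polynomial growth. The measure $\nu$ is unique. The loss is strictly proper if and only if $\nu([-1,2))>0$.*

The term $B(y)$ does not affect comparisons of forecasts. In higher dimensions a forecast can be too flat in one direction and correct in another, and this eliminates all but one member of the family.

**Theorem 2 (Higher dimensions).** *Let $n\ge2$. A tempered loss on $\mathbb R^n$ is proper and balanced if and only if*

$$
\ell(F,y)=-a\,\frac{f(y)}{\|f\|_2}+B(y)
$$

*for a constant $a\ge0$ and a function $B$ of polynomial growth.*

Thus every tempered proper loss outside these two lists prefers some location-scale error to its opposite.

### 1.2 Structure of this paper

Section 2 sets up the problem and checks that the listed losses are proper and balanced. Section 3 proves that there are no others. Section 4 treats hedging and changes of units. Section 5 treats weighted CRP losses and the limits of the results.

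### 1.3 Related literature

The closest work is Buchweitz et al. (2025), who also proved that spherical loss is symmetric in location and scale families. Machete (2013) compared particular losses under a different kind of opposite errors.

The classical characterizations single out logarithmic loss by locality (Bernardo, 1979) and quadratic loss by axioms that include symmetry of the divergence (Selten, 1998). Jose (2009) characterized spherical loss for categorical forecasts. Kanamori and Fujisawa (2014) classified affine invariant divergences within a prescribed functional form. Waghmare and Ziegel (2025) classify homogeneous translation invariant losses within the class of kernel scores. Condition (1) is of a different kind: it only compares distributions of the same shape, and we impose no functional form.

We do not claim the individual losses as new. For $0<\beta\le2$ they are generalized kernel scores of Bolin and Wallin (2023), with a square root as the outer function. The logarithmic kernel appears in the two-sample test of Aslan and Zech (2005), and negative $\beta$ gives the Riesz energies of potential theory (Landkof, 1972). Our contribution is that these losses are balanced and generate all balanced proper losses.

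## 2 Preliminaries

Let $\mathcal F$ be the set of distributions on $\mathbb R^n$ with a bounded density and finite moments of all orders. Losses on larger classes are treated by restriction to $\mathcal F$. The densities of $F,G$ are $f,g$, defined pointwise as upper limits of averages over balls. For $X\sim F$, we write $SF+b$ for the law of $SX+b$, and $F_s$ for the law of $sX$, with density $f_s$.

A loss is a map $\ell:\mathcal F\times\mathbb R^n\to\mathbb R$. It is **tempered** if $(b,y)\mapsto\ell(F+b,y)$ is Borel for each $F$, and there are constants $C,N$ such that

$$
|\ell(F,y)|\le C\big(1+\|y\|^N+\mathbb E\|X\|^N+\|f\|_\infty^N\big)\quad\text{for all }F,y. \tag{2}
$$

CRP, energy, quadratic, spherical and Dawid–Sebastiani losses are tempered. Logarithmic loss is not, but it also fails (1): for a uniform target, shrinking the forecast about its center has infinite cost, while stretching it has finite cost. Identities between losses are meant for every $F$ and almost every $y$.

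The *entropy* is $H(F)=\ell(F,F)$ and the *divergence* is $d(F,G)=\ell(F,G)-H(G)$. The loss is *proper* if $d\ge0$, and *strictly proper* if also $d(F,G)>0$ for $F\ne G$. For a proper loss, $H$ is concave with supergradient $\ell(F,\cdot)$ at $F$:

$$
H(G)\le H(F)+\langle\ell(F,\cdot),\,g-f\rangle. \tag{3}
$$

Call a subset of $\mathcal F$ *bounded* if $\|f\|_\infty$ and each moment are bounded on it. Write $F_i\to F$ if the sequence is bounded and $\|f_i-f\|_1\to0$. By (2) and (3), $H$ is continuous for this convergence.

### 2.1 Loss functions

**Spherical loss.** On $\mathbb R^n$, this is $\ell(F,y)=-f(y)/\|f\|_2$.

**Root-energy losses.** On $\mathbb R$, put $\rho_\beta(x)=|x|^\beta/\Gamma(\beta+1)$ for $\beta>-1$, and let $\rho_{-1}=2\delta$, where $\delta$ is the point mass at zero. Let $\mathcal E_\beta(f,g)=\langle\rho_\beta*f,g\rangle$. For $\beta\in[-1,2]$ define

$$
\ell_\beta(F,y)=\frac1\beta\left(\frac{(\rho_\beta*f)(y)}{\sqrt{\mathcal E_\beta(f,f)}}-1\right),
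$$

taking the limit at $\beta=0$.

**Lemma 1.** *These losses are proper, balanced and tempered, with constants in (2) that do not depend on $\beta$. All except $\ell_2$ are strictly proper.*

*Proof.* Each loss has the form $\ell(F,\cdot)=K_F*f$, with an even kernel that satisfies

$$
K_{R^2F+b}(x)=K_F(R^{-1}x)\quad\text{for all positive definite }R\text{ and all }b. \tag{4}
$$

For $A(x)=R^2x+b$ and independent $Y,Y'\sim G$, it follows that

$$
\ell(AG,G)=\mathbb EK_G(R^{-1}Y-RY'-R^{-1}b),\qquad
\ell(A^{-1}G,G)=\mathbb EK_G(RY-R^{-1}Y'+R^{-1}b).
$$

Here $\mathbb EK(Z)$ means $K$ paired with the continuous density of $Z$. Exchanging $Y$ with $Y'$ and using evenness gives (1).

Spherical loss is strictly proper by Cauchy–Schwarz. For the others we use the classical identity (Landkof, 1972; Székely and Rizzo, 2013)

$$
\mathcal E_\beta(\mu,\mu)=-\frac{\sin(\pi\beta/2)}{\pi}\int|\xi|^{-1-\beta}|\hat\mu(\xi)|^2\,d\xi. \tag{5}
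$$

It holds for $\mu=f-g$ when $\beta<2$, and for any linear combination of densities when $\beta<0$. For $\beta\neq0$ the divergence is

$$
d_\beta(F,G)=\frac{\mathcal E_\beta(f,g)-\sqrt{\mathcal E_\beta(f,f)\,\mathcal E_\beta(g,g)}}{\beta\sqrt{\mathcal E_\beta(f,f)}}.
$$

Let $F\ne G$. If $\beta<0$, then $d_\beta>0$ by Cauchy–Schwarz. If $0<\beta<2$, then (5) gives $2\mathcal E_\beta(f,g)>\mathcal E_\beta(f,f)+\mathcal E_\beta(g,g)$, so again $d_\beta>0$. Differentiating (5) at zero gives $d_0=\frac14\int|\xi|^{-1}|\hat f-\hat g|^2>0$. The loss $\ell_2$ is proper by continuity in $\beta$, and it depends only on the mean and variance.

For temperedness, let $D=2+|y|+\|f\|_\infty+\mathbb EX^2$. Splitting $\rho_\beta$ at $|x|=1$ bounds $(\rho_\beta*f)(y)$ and $\mathcal E_\beta(f,f)$ by $CD^2$. The same bound holds for their $\beta$-derivatives on $[-\frac12,\frac12]$, and both quantities equal 1 at $\beta=0$. So it suffices to show $\mathcal E_\beta(f,f)\ge cD^{-2}$. For $\beta\ge-\frac12$, this holds because $|X-X'|\in[1/(8D),4D]$ with probability at least $\frac12$. For $\beta\le-\frac12$, it follows from (5), since $|\hat f|\ge\frac12$ on $|\xi|\le1/(2D)$. On $\mathbb R^n$, Markov's inequality and Cauchy–Schwarz give $\|f\|_2\ge c(\mathbb E\|X\|)^{-n/2}$, which handles spherical loss. ∎

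### 2.2 More background and commentary

Let $\mathcal S$ be the Schwartz space and $\mathcal S'$ its dual, the tempered generalized functions. Bounded sequences in $\mathcal S'$ have convergent subsequences. For $F\in\mathcal F$, the Fourier transform $\hat f(\xi)=\mathbb Ee^{-i\xi\cdot X}$ has bounded derivatives of all orders, so $K*f$ is defined for every $K\in\mathcal S'$. We use four published results.

- **Moment problems** (Widder, 1941, Chapters IV and VI). A completely monotone function on $[0,\infty)$ is the Laplace transform of a nonnegative measure (Bernstein's theorem). If $u$ is continuous on $(0,\infty)$ and all matrices $(u(s_is_j))_{i,j}$ are positive semidefinite, then $u(s)=\int_{\mathbb R}s^\beta d\nu(\beta)$ with $\nu\ge0$ (Widder's theorem). Such a transform determines its measure.
- **Analytic regularity** (Hörmander, 1990, Theorem 8.6.1). Suppose a generalized function is annihilated by a family of linear differential operators with real analytic coefficients. If at each point their principal symbols have no common nonzero real root, then it is real analytic.
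- **Lie subgroups** (Yamabe, 1950). If $\Gamma$ is a path-connected subgroup of a Lie group, then $\{Z:e^{tZ}\in\Gamma\text{ for all }t\}$ is a Lie algebra.
- **Concave functions** (Rockafellar, 1970, Theorem 10.6). A pointwise bounded family of concave functions on an open convex subset of $\mathbb R^M$ is uniformly bounded and uniformly Lipschitz on compact subsets.

## 3 Main results

We first show that the form (4) is necessary in every dimension (Section 3.1). We then prove Theorem 2 (Section 3.2) and Theorem 1 (Section 3.3).

### 3.1 The square-root law

The next lemma says that a balanced proper loss smooths the forecast with a kernel whose width is proportional to the square root of the forecast scale.

**Lemma 2.** *Let $\ell$ be tempered, proper and balanced. There are a function $B$ of polynomial growth and even kernels $K_F\in\mathcal S'$ satisfying (4) such that $\ell(F,\cdot)=K_F*f+B$. The map $F\mapsto K_F$ takes bounded sets to bounded sets.*

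*Proof.* Fix $F$ with mean zero, covariance $\Sigma$ and characteristic function $\phi$. For positive definite $R$, put

$$
U_R(x,y)=\ell(R^2F+y-Rx,\;y).
$$

Let $R_1,R_2$ commute. Apply (1) to the target $R_1R_2F+c$ and the map $A(x)=c+R_2R_1^{-1}(x-c)+R_2v$. The two forecasts are $R_1^2F+c-R_1v$ and $R_2^2F+c+R_2v$, so

$$
\mathbb E\,U_{R_1}(v+R_2X,\;c+R_1R_2X)=\mathbb E\,U_{R_2}(-v+R_1X,\;c+R_1R_2X). \tag{6}
$$

Taking Fourier transforms in $(v,c)$ gives

$$
\phi(R_2\xi+R_1R_2\omega)\,\hat U_{R_1}(\xi,\omega)=\phi(-R_1\xi+R_1R_2\omega)\,\hat U_{R_2}(-\xi,\omega). \tag{7}
$$

*Step 1: $\xi_i\omega_j\hat U_R=0$ for all $i,j,R$.* Fix a ball $\Omega\subset\mathbb R^{2n}$ centered at zero, and let $\psi=\log\phi$ near zero. For small $R_1,R_2$, equation (7) says that $\hat U_{R_2}(-\xi,\omega)=e^{\Psi(R_1,R_2)}\hat U_{R_1}(\xi,\omega)$ on $\Omega$, where

$$
\Psi(R_1,R_2)=\psi(R_2\xi+R_1R_2\omega)-\psi(-R_1\xi+R_1R_2\omega).
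$$

Taking $R_2$ scalar shows that all $\hat U_R$ with $R$ small are annihilated by the same smooth functions. These functions form a closed ideal $\mathcal I\subset C^\infty(\Omega)$. Using the relation four times, with commuting small matrices, gives

$$
\exp\big\{\Psi(R_1,R_2)-\Psi(R_1',R_2)-\Psi(R_1,R_2')+\Psi(R_1',R_2')\big\}-1\in\mathcal I.
$$

Let $R_1',R_2'$ be scalars tending to zero, and put $R_1=\epsilon P$ and $R_2=\epsilon\lambda I$. Since $\nabla^2\psi(0)=-\Sigma$, the exponent becomes

$$
-\epsilon^3\lambda\,\omega^\top P\Sigma(P+\lambda I)\xi+O(\epsilon^4)\quad\text{in }C^\infty(\Omega).
$$

Divide by $\epsilon^3$, let $\epsilon\to0$, and vary $\lambda>0$. We get $\omega^\top Z\xi\in\mathcal I$ for $Z=P\Sigma$ and $Z=P\Sigma P$. Replacing $P$ by $P+I$ gives $Z=\Sigma P$ as well. By linearity, $P\Sigma$ and $\Sigma P$ are allowed for every symmetric $P$.

Suppose $\Sigma$ has distinct eigenvalues. Then these matrices span all matrices, as one sees in an eigenbasis, so $\xi_i\omega_j\in\mathcal I$. For arbitrary $R_1$, take a scalar $R_2$ so small that the left factor in (7) has no zero on $\Omega$. Then $\xi_i\omega_j\hat U_{R_1}=0$ on $\Omega$, and $\Omega$ was arbitrary.

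For general $\Sigma$, choose a small $R$ such that $R^2\Sigma R^2$ has distinct eigenvalues. The case just proved, applied to $R^2F$, gives $\xi_i\omega_j\hat U_R=0$ after a linear change of $\xi$. Hence $\xi_i\omega_j\in\mathcal I$, and we conclude as before.

*Step 2: separating the variables.* By Step 1, all mixed derivatives $\partial_{x_i}\partial_{y_j}U_R$ vanish. Thus $U_R(x,y)=w_R(x)+B_R(y)$ almost everywhere. Normalize by $\int B_R\,d\gamma=0$, with $\gamma$ the standard normal law, so that $w_R(x)=\int U_R(x,y)\,d\gamma(y)$.

Equation (6) shows that $\mathbb E(B_{R_1}-B_{R_2})(c+R_1R_2X)$ is constant in $c$. Hence $\omega_j\phi(R_1R_2\omega)(\hat B_{R_1}-\hat B_{R_2})=0$. On any given ball, a small enough scalar $R_2$ gives $\omega_j\hat B_R=\omega_j\hat B_{R_2}=\omega_j\hat B_I$. With the normalization, all $B_R$ equal a single function $B_F$. Equation (6) reduces to

$$
\mathbb E\,w_{R_1}(v+R_2X)=\mathbb E\,w_{R_2}(-v+R_1X), \tag{8}
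$$

which holds for every $v$ by continuity.

The difference $\Delta_R(b,y)=\ell(R^2F+b,y)-w_R(R^{-1}(y-b))-B_F(y)$ vanishes for almost every $(b,y)$. By (6) and (8), for all $b,c$ and $r>0$,

$$
\mathbb E\,\Delta_R(b,\;c+rRX)=\mathbb E\,\Delta_{rI}\big(c+rR^{-1}(c-b),\;c+rRX\big).
$$

For fixed $b$, the right side vanishes for almost every $c$. Letting $r\to0$ shows that $\Delta_R(b,\cdot)=0$ almost everywhere, for *every* $b$.

*Step 3: the kernel.* The Fourier transform of (8) is

$$
\phi(R_2\xi)\,\hat w_{R_1}(\xi)=\phi(-R_1\xi)\,\hat w_{R_2}(-\xi).
$$

On the ball $\|\xi\|<1/(2r\mathbb E\|X\|)$ we have $|\phi(-r\xi)|\ge\frac12$. The identity shows that the quotients $\hat w_{rI}(\xi)/\phi(-r\xi)$ on these balls are even and agree on overlaps. They therefore define an even generalized function $\hat K_F$ on $\mathbb R^n$. The identity also gives $\hat w_R(\xi)=\phi(-R\xi)\hat K_F(\xi)$ for every $R$.

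By (2), $|w_{rI}(x)|\le C'r^{-2nN}(1+\|x\|^N)$ for $r\le1$. Use this with $r$ of order $2^{-j}$ on the dyadic shell $\|\xi\|\approx2^j$, and sum over a dyadic partition of unity. This shows that $K_F$ is tempered, with bounds that are uniform over bounded sets of $F$.

We now have $w_I=K_F*f$, and $w_{rR}\to K_F$ in $\mathcal S'$ as $r\to0$. The function $U_{rI}$ built from $R^2F$ equals the function $U_{rR}(R^{-1}x,y)$ built from $F$. Hence $K_{R^2F}=K_F\circ R^{-1}$ and $B_{R^2F}=B_F$. Setting $K_{F+b}=K_F$ and $B_{F+b}=B_F$, we obtain (4) and $\ell(F,\cdot)=K_F*f+B_F$ on all of $\mathcal F$.

*Step 4: $B_F$ does not depend on $F$.* Only this step uses propriety. Given $F,G$, let $F^t=(1-t)F+tG$ and $B^t=B_{F^t}$. Fix $\chi\in\mathcal S$ with $\int\chi=0$ and $\hat\chi$ compactly supported. Shrinking $F$ and $G$ by a common factor leaves $B^t$ unchanged, so we may assume $|\hat f^t|\ge\frac12$ on the support of $\hat\chi$.

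Define $\chi^t$ by $\hat\chi^t=\hat\chi/\hat f^t$, so that $f^t*\chi^t=\chi$ and $\int\chi^t=0$. The kernel contributes to $H(F^t+b)$ a term that does not depend on $b$. Therefore

$$
\langle B^t,\chi\rangle=\int H(F^t+b)\,\chi^t(b)\,db.
$$

By (2) and (3), the right side is Lipschitz in $t$. For almost every $(t,b)$, the derivative $\partial_tH(F^t+b)$ equals $\langle B^t,(g-f)(\cdot-b)\rangle$ plus a term that does not depend on $b$. So for almost every $t$,

$$
\frac d{dt}\langle B^t,\chi\rangle=\big\langle B^t,\;(g-f)*\chi^t+f^t*\partial_t\chi^t\big\rangle=\langle B^t,\partial_t\chi\rangle=0.
$$

Thus $B_F-B_G$ is constant, and it is zero by the normalization. ∎

From now on we subtract $B$, which preserves all the hypotheses. Then

$$
\ell(F_{s^2},sx)=(K_F*f_s)(x),\qquad \ell(F_{s^2},G_{s^2})=\langle K_F*f_s,\;g_s\rangle. \tag{9}
$$

### 3.2 Higher dimensions

Stretches in different directions do not commute. A sequence of stretches can therefore return the forecast to its starting point, while their square roots fail to return the kernel. This forces the kernel to have many symmetries.

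*Proof of Theorem 2.* Lemma 1 gives sufficiency. For necessity, let $\Gamma\subset GL_n\times GL_n$ be the path-connected group generated by the pairs $(R^2,R)$ with $R$ positive definite. By (4), $K_{PF}=K_F\circ Q^{-1}$ for all $(P,Q)\in\Gamma$.

The Lie algebra of $\Gamma$ contains $(2Z,Z)$ for every symmetric $Z$. For $i\ne j$, take $Y=E_{ii}-E_{jj}$ and $Z=E_{ij}+E_{ji}$, where $E_{ij}$ are the matrix units. Then

$$
[Y,Z]=2(E_{ij}-E_{ji}),\qquad [Y,[Y,Z]]=4Z.
$$

So the Lie algebra contains $(8Z,Z)$, hence $(0,Z)$, hence $(0,[Y,Z])$, and hence $(0,E_{ij})$. The shears $e^{tE_{ij}}$ generate $SL_n$. Therefore each $K_F$ is invariant under $SL_n$.

Since $SL_n$ acts transitively on $\mathbb R^n\setminus\{0\}$, the kernel equals a constant $c_F$ there. The remainder is supported at zero, so its Fourier transform is an $SL_n$-invariant polynomial, which is constant. We may thus write $K_F=c_F-a_F\delta/\|f\|_2$. By (9), propriety says that

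$$
c_F-a_Fs^{-n}\frac{\langle f,g\rangle}{\|f\|_2}\;\ge\;c_G-a_Gs^{-n}\|g\|_2\quad\text{for all }F,G,s.
$$

Letting $s\to\infty$ shows that $c_F$ does not depend on $F$, and we absorb it into $B$. What remains is $a_G\ge a_F\cos\angle(f,g)$, with the angle taken in $L^2$.

If $G$ is a nontrivial translate of $F$, then $a_G=a_F$ and the cosine is below 1, so $a_F\ge0$. For general $G$, divide the segment from $f$ to $g$ into $m$ equal steps. Each angle is $O(1/m)$, so $a_G\ge a_F(1-O(m^{-2}))^m\to a_F$. Exchanging $F$ and $G$ shows that $a_F$ is constant. ∎

### 3.3 The real line

On the line, (4) leaves the kernel arbitrary for each shape, and only propriety connects different shapes. We study it on sums of exponential densities, where it becomes a finite-dimensional system of differential equations. We will identify $\nu$ from exponential forecasts and then reach all other forecasts by analytic continuation.

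**Exponential sums.** Let $e_a(x)=a^{-1}e^{-x/a}\mathbb I\{x>0\}$ and $L_a(x)=(2a)^{-1}e^{-|x|/a}$. Fix $q\in(0,1)$. For a finitely supported real sequence $p=(p_0,p_1,\dots)$, define

$$
f^p=\sum_jp_je_{q^j},\qquad \theta_p(z)=\sum_{j,l}p_jp_l\,\frac{(qz)^j+(qz)^l}{q^j+q^l}.
$$

Let $W=\{p:\inf_{x>0}e^xf^p(x)>0\}$. Its section $W_M=W\cap\mathbb R^{M+1}$ is an open convex cone. It contains $p^\circ=(1,0,0,\dots)$, which gives the standard exponential density. We allow unnormalized densities by setting $H(cf)=cH(f)$ and $K_{cf}=K_f/c$.

Write $\check f(x)=f(-x)$. The even part of $\check e_a*e_b$ is $(aL_a+bL_b)/(a+b)$. Hence $\check f^p*f^p=\sum_j\theta_{p,j}L_{q^j}$, where $\theta_{p,j}$ are the coefficients of $\theta_p$. Since $\langle\rho_\beta,L_a\rangle=a^\beta$, for $p\in W$ we get $\theta_p(q^\beta)=\mathcal E_\beta(f^p,f^p)>0$ for all $\beta\ge-1$. Also $\theta_p(0)=2p_0\int f^p(x)e^{-x}dx>0$. Therefore

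$$
\theta_p>0\ \text{ on }[0,1/q],\quad\text{for }p\in W. \tag{10}
$$

**Transforming the kernel.** Let $p\in W$, and let $K\in\mathcal S'$ be an even kernel such that $K*f^p$ is a function of polynomial growth. We claim that $K=J'$ for an odd function $J$ of polynomial growth.

Since $f^p(0+)>0$, the rational function $\hat e_1/\hat f^p$ has a finite limit at infinity. Take $\eta\in C_c^\infty$ equal to 1 near the real zeros of $\hat f^p$. Then $(1-\eta)\hat e_1/\hat f^p$ is a constant plus a function whose derivatives of all orders lie in $L^2$. So it is the Fourier transform of a measure $\mu$ with all moments finite, and $e_1=\mu*f^p+\chi$ with $\chi\in\mathcal S$. It follows that $v=K*e_1$ has polynomial growth. Since $K=v+v'$, the claim follows.

We may therefore define

$$
k(s)=\langle K,L_s\rangle=s^{-2}\int_0^\infty J(x)e^{-x/s}dx.
$$

Both $k(s)$ and $sk'(s)$ are $O(1/s)$ as $s\to0$. By uniqueness of Laplace transforms, $k$ determines $K$.

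Let $Tk(s)=k(qs)$ and $\mathbb D=\{z\in\mathbb C:|z|\le1/q\}$. For $\kappa(z)=\sum\kappa_jz^j$ holomorphic near $\mathbb D$, put $\kappa(T)k(s)=\sum\kappa_jk(q^js)$. This series converges absolutely, preserves the bound $O(1/s)$, and respects products of functions $\kappa$. The formula for the even part of $\check e_a*e_b$ gives

$$
\langle K*f^p_s,\,f^p_s\rangle=\theta_p(T)k(s),\qquad
\langle K*f^p_s,\,e_{sq^i}\rangle=\tfrac12(\partial_{p_i}\theta_p)(T)k(s). \tag{11}
$$

**The differential equation.** Let $k_p$ be the transform of $K_{f^p}$, and let $h_p(s)=H(f^p_{s^2})$. By (9) and (11), $h_p=\theta_p(T)k_p$. By propriety, $p\mapsto h_p(s)$ is concave, and the second expression in (11) gives a supergradient.

The family $p\mapsto q^jh_p(q^js)$, $j\ge0$, is pointwise bounded, so it is locally uniformly Lipschitz on $W_M$. Suppose $\kappa_p$ is holomorphic on a fixed neighborhood of $\mathbb D$ and smooth in $p$. Then $\kappa_p(T)h_p(s)$ is locally Lipschitz in $p$ and can be differentiated termwise almost everywhere:

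$$
\partial_{p_i}\big[\kappa_p(T)h_p(s)\big]=\big(\theta_p\,\partial_{p_i}\kappa_p+\tfrac12\kappa_p\,\partial_{p_i}\theta_p\big)(T)\,k_p(s). \tag{12}
$$

The next lemma extracts analyticity from this equation.

**Lemma 3.** *Let $p^*\in W$.*

1. *If $\theta_{p^*}$ has no zero in $\mathbb D$, then $\theta_p^{-1/2}(T)h_p$ is constant in $p$ near $p^*$, in every $W_M$ containing $p^*$.*
2. *Suppose $\theta_{p^*}$ has no real zero in $\mathbb D$, and let $M$ be large. For $p$ in a neighborhood of $p^*$ in $W_M$, there are functions $V_p$, holomorphic and zero-free near $\mathbb D$, such that*
$$
\lambda_j(p)=\big[V_p^{-1}(T)h_p\big](q^j)
$$
*is real analytic in $p$ for every $j\ge0$. Neither $V_p$ nor the neighborhood depends on the loss.*

*Proof.* For the first part, take $\kappa_p=\theta_p^{-1/2}$ in (12). The right side vanishes.

For the second, choose $r>1/q$ such that $\theta_{p^*}$ has no zero in $1/q<|z|\le r$. Let $m$ be its number of zeros in $\mathbb D$. For $p$ near $p^*$, factor

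$$
\theta_p=Q_pV_p^2.
$$

Here $Q_p$ is a real polynomial of degree $m$ carrying the zeros in $|z|<r$, and $V_p$ is holomorphic and zero-free on $|z|\le r$, with $V_p(0)=1$. By the argument principle, both factors are real analytic in $p$. The polynomial $Q_p$ has no real root.

*The map $p\mapsto Q_p\in\mathbb R^{m+1}$ is a submersion at $p^*$ for large $M$.* Write $Q=Q_{p^*}=\sum Q_iz^i$. Since $Q_{cp}=c^2Q_p$, the range of the differential contains $Q$. Also $\partial_{p_j}\theta\equiv V^2\partial_{p_j}Q$ modulo $Q$, and $V$ is invertible modulo $Q$. So it suffices to show that the polynomials $\partial_{p_j}\theta$, $j\ge0$, span $\mathbb R[z]/(Q)$.

Let $\zeta$ be a linear functional on $\mathbb R[z]$ that vanishes on these polynomials and on all multiples of $Q$. Put $\zeta_j=\zeta(z^j)$. The equation $\zeta(\partial_{p_j}\theta)=0$ says that $\zeta_j=\Phi(q^j)$, where

$$
\Phi(a)=-\frac{\sum_lp^*_l\,q^l\zeta_l/(a+q^l)}{\sum_lp^*_l\,a/(a+q^l)}.
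$$

The denominator equals $\int f^{p^*}(x)e^{-x/a}dx$, which is positive for $a>0$. The equations $\zeta(z^jQ)=0$ give $\sum_iQ_i\Phi(q^ia)=0$ for infinitely many $a$, hence identically.

If $\Phi$ had nonzero poles, then one of least modulus would occur only in the term $i=0$. This is impossible because $Q_0\ne0$. So $\Phi=\sum_l\Phi_la^l$ is a Laurent polynomial, and the identity gives $Q(q^l)\Phi_l=0$. Since $Q$ has no real root, $\Phi=0$ and $\zeta=0$. This proves the claim.

*The system is elliptic.* Take $\kappa_p=1/V_p$ in (12). The derivatives of $V_p$ cancel, leaving

$$
d\lambda_j=\frac12\sum_{i=0}^m\big[V_p(T)k_p\big](q^{i+j})\,dQ_{p,i}\quad\text{almost everywhere}.
$$

Complete the coefficients of $Q_p$ to a system of analytic local coordinates. The Lipschitz function $\lambda_j$ does not depend on the additional coordinates, so $\lambda_j(p)=\Lambda_j(Q_p)$. Write $\partial_i=\partial/\partial Q_i$. The last display gives $\partial_{i+1}\Lambda_j=\partial_i\Lambda_{j+1}$ for $i<m$. Together with $\lambda_j=[(Q_pV_p)(T)k_p](q^j)$, it yields the following equations for generalized functions:

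$$
\sum_{i=0}^mQ_i\partial_i\Lambda_j=\tfrac12\Lambda_j,\qquad
(\partial_{i+1}\partial_l-\partial_i\partial_{l+1})\Lambda_j=0\quad(0\le i,l<m).
$$

A common real root $\xi$ of the principal symbols satisfies $\sum Q_i\xi_i=0$ and $\xi_{i+1}\xi_l=\xi_i\xi_{l+1}$. The second condition says that $(\xi_0,\dots,\xi_{m-1})$ and $(\xi_1,\dots,\xi_m)$ are linearly dependent. Thus $\xi=c(0,\dots,0,1)$, or $\xi=c(1,x,\dots,x^m)$ for some real $x$. The first condition then gives $cQ_m=0$ or $cQ(x)=0$, so $c=0$. By analytic regularity, $\Lambda_j$ is real analytic. ∎

Next we obtain a sign condition from propriety.

**Lemma 4.** *Suppose $p\in W$ has nonnegative entries and $\theta_p$ has no zero in $\mathbb D$. Then $k_p'(s)/s$ is nonnegative and nonincreasing.*

*Proof.* Normalize so that $f=f^p$ is a density. We first show that $G_i\to F$ implies $K_{G_i}\to K_F$ in $\mathcal S'$. By Lemma 2 the kernels are bounded, so let $K$ be a subsequential limit.

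For each $s$, the functions $K_{G_i}*(g_i)_s$ converge to $K*f_s$ in $\mathcal S'$. By (2) and (9) they have a common polynomial bound. So $K*f_s$ has polynomial growth, and $H((G_i)_{s^2})\to\langle K*f_s,f_s\rangle$. Continuity of $H$ and (11) give $\theta_p(T)k=\theta_p(T)k_p$, where $k$ is the transform of $K$. Applying $\theta_p^{-1}(T)$ gives $k=k_p$, hence $K=K_F$.

Now let $\chi\in C_c^\infty$ be real and odd. For $0<\eta<1$, put $g=f*L_\eta$ and $\mu=g*\chi$. Since $\log g$ is Lipschitz, $\mu/g$ is bounded. Choose $\epsilon>0$ with $\epsilon|\mu|\le\eta g$, so that $\tilde g=g+\epsilon\mu$ is a density. Adding the two propriety inequalities for $G$ and $\tilde G$ gives

$$
\langle K_{\tilde G}*\tilde g-K_G*g,\;\mu\rangle\le0.
$$

Every even kernel $K$ has $\langle K*g,\mu\rangle=0$, because $\check g*g*\chi$ is odd. Therefore $\langle K_{\tilde G},\check\mu*\mu\rangle\le0$. As $\eta\to0$, we have $\tilde G\to F$ and $\mu\to f*\chi$ in $\mathcal S$. Hence

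$$
\big\langle\hat K_F,\;|\hat f|^2|\hat\chi|^2\big\rangle\le0.
$$

By density, this holds for all real odd $\chi\in\mathcal S$.

Since $p\ge0$, the real part of $\hat f$ is positive. We may thus take $\hat\chi=i\xi\varphi/|\hat f|$ for any real even $\varphi\in C_c^\infty$. Every nonnegative even test function is a limit of such squares $\varphi^2$, and $\hat K_F$ is even. So $\Pi=-\xi^2\hat K_F$ is a nonnegative measure. Using $\hat L_s(\xi)=(1+s^2\xi^2)^{-1}$, we obtain

$$
k_p'(s)=\langle K_F,\partial_sL_s\rangle=\frac s\pi\int\frac{d\Pi(\xi)}{(1+s^2\xi^2)^2}.
$$

To justify the last equality, convolve $\partial_sL_s$ with a narrow normal density and use monotone convergence. Both assertions follow. ∎

We can now find the mixing measure.

**Lemma 5.** *There are a constant $c$ and a finite nonnegative measure $\nu$ on $[-1,2]$ such that*

$$
h_{p^\circ}(s)=c+\int\frac{s^\beta-1}{\beta}\,d\nu(\beta),
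$$

*where the integrand is $\log s$ at $\beta=0$.*

*Proof.* Since $\theta_{p^\circ}=1$, we have $h_{p^\circ}=k_{p^\circ}$. Let $u(s)=sk_{p^\circ}'(s)$, which does not depend on $q$.

Fix an integer $m\ge1$ and $0<\epsilon<q$. The polynomial $(1+\epsilon z)^{2m}=\sum t_jz^j$ has no zero in $\mathbb D$. We realize it as $\theta_p$ by a standard matrix scaling argument (see Marshall and Olkin, 1968). The function

$$
\sum_{j,l}\frac{p_jp_l}{q^j+q^l}-\sum_jt_jq^{-j}\log p_j
$$

is strictly convex and coercive on $(0,\infty)^{2m+1}$, since its first term is $\|f^p\|_2^2$. Its stationarity equations are exactly $\theta_{p,j}=t_j$. The minimizer $p(\epsilon)$ is continuous in $\epsilon$ by the implicit function theorem. It satisfies $p_j^2\le t_j$ and $\sum p_j=(1+\epsilon)^m$, so it tends to $p^\circ$ as $\epsilon\to0$.

Applying the first part of Lemma 3 along this path gives

$$
(1+\epsilon T)^mk_{p(\epsilon)}=k_{p^\circ}.
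$$

The operator $s\,\partial_s$ commutes with $T$, so Lemma 4 gives $(1+\epsilon T)^{-m}u\ge0$. Put $\epsilon=t/m$ and let $m\to\infty$. Then $e^{-tT}u\ge0$ for every $t\ge0$.

The $j$th derivative of $t\mapsto e^{-tT}u(s)$ is $(-1)^j(e^{-tT}u)(q^js)$, so this function is completely monotone. By Bernstein's theorem, the numbers $u(q^js)$, $j\ge0$, are the moments of a nonnegative measure. Hence the matrices $(u(q^{i+j}s))_{i,j}$ are positive semidefinite. Since $q$ and $s$ are arbitrary and $u$ is continuous, so are all matrices $(u(s_is_j))_{i,j}$.

Widder's theorem now gives $u(s)=\int s^\beta d\nu(\beta)$, where $\nu\ge0$ has total mass $u(1)$. We have $u(s)=O(1/s)$ at zero, and Lemma 4 gives $u(s)=O(s^2)$ at infinity. So $\nu$ is supported on $[-1,2]$. Integrating $u(s)/s$ completes the proof. ∎

*Proof of Theorem 1.* Lemma 1 gives sufficiency and the criterion for strict propriety.

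For necessity, take $c$ and $\nu$ from Lemma 5, and put $\ell^*=c+\int\ell_\beta\,d\nu$. This loss is tempered, proper and balanced. It is translation invariant, so Lemma 2 holds for it with $B=0$, and Lemma 3 applies to it. Mark its entropy and kernels with a star. Since $\mathcal E_\beta(e_a,e_a)=a^\beta$, we have $h^*_{p^\circ}=h_{p^\circ}$.

*The entropies agree on exponential sums.* Let $p\in W$ be supported on even indices, and put $p(t)=(1-t)p^\circ+tp$. The polynomial $\theta_{p(t)}$ is even, so by (10) it has no real zero in $\mathbb D$. Let

$$
\mathcal T=\big\{t\in[0,1]:h_{p(t)}(q^j)=h^*_{p(t)}(q^j)\text{ for all }j\ge0\big\}.
$$

By the first part of Lemma 3, $\mathcal T$ contains a neighborhood of zero. By the second part and the invertibility of $V_p(T)$, near each $t\in[0,1]$ it is the common zero set of the analytic functions $\lambda_j-\lambda_j^*$. Hence $\mathcal T=[0,1]$, and $H(f^p)=H^*(f^p)$.

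*The entropies agree everywhere.* Let $g$ be a continuous density with compact support in $(0,\infty)$. Then $e^xg(x)$ is a continuous function of $e^{-x}\in[0,1]$. By Weierstrass' theorem, it is a uniform limit of finite sums $\sum_{l\ge0}c_le^{-lx}$, each bounded below by a positive constant. Taking $q$ close to 1, we can replace each exponent $l\ge1$ by a nearby number $q^{-2j}-1$, with arbitrarily small uniform error.

So $g$ is a limit of densities of the kind just treated, and $H(g)=H^*(g)$. Both entropies are translation invariant and continuous. Every $F\in\mathcal F$ is a limit of continuous compactly supported densities, so $H=H^*$.

*The losses agree.* Direct differentiation for each $\beta$, followed by monotone convergence, shows that the right derivative of $H^*((1-t)F+tG)$ at zero is $\ell^*(F,G)-H^*(F)$. By (3), $\ell(F,G)\ge\ell^*(F,G)$ for all $F,G$.

Put $\Delta=K_F-K_F^*$. By (9), $\Delta*f_s\ge0$ for every $s$. Letting $s\to0$ shows that $\Delta$ is a nonnegative measure. Moreover,

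$$
\int(\check f_s*f_s)\,d\Delta=H(F_{s^2})-H^*(F_{s^2})=0.
$$

The function $\check f*f$ is nonnegative, continuous, and positive near zero. Letting $s\to\infty$ gives $\Delta=0$, so $\ell=\ell^*$.

*The measure is unique.* In any two representations, the functions $B$ differ by a translation invariant function, hence by a constant. So the two mixtures have the same $s\,h_{p^\circ}'(s)=\int s^\beta d\nu(\beta)$, which determines $\nu$. ∎

## 4 Hedging balanced losses under distribution shift

Buchweitz et al. (2025) consider a forecaster who knows the training scale $\tau$, while the test scale is $\tau e^Z$ for a symmetric random variable $Z$. We take $Z$ to be bounded. The loss can be *hedged* in a scale family $\{G_\sigma\}$ if, for some $\tau$ and $Z$, another member of the family has smaller expected test loss than $G_\tau$. They also call a divergence *rescalable* if $d(F_\tau,G_\tau)/d(F,G)$ depends only on $\tau$. The classification settles both properties for balanced losses.

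**Theorem 3.** *Let $\ell$ be as in Theorem 1, with $\nu\ne0$.*

1. *Its divergence is rescalable if and only if $\nu$ is concentrated at one point $\beta$. The scaling factor is then $\tau^{\beta/2}$.*
2. *It cannot be hedged in the centered normal scale family if and only if $\nu$ is concentrated at zero. In this family, $\ell_\beta$ rewards inflating the scale when $\beta>0$, and deflating it when $\beta<0$.*

*Proof.* Let $G_\sigma=N(0,\sigma^2)$ and $c_\beta^2=\mathcal E_\beta(g_1,g_1)$. Then $\mathcal E_\beta(g_\sigma,g_\tau)=c_\beta^2((\sigma^2+\tau^2)/2)^{\beta/2}$, which gives

$$
d(G_{\tau e^t},G_\tau)=\int\tau^{\beta/2}\varphi_\beta(t)\,d\nu(\beta),\qquad
\varphi_\beta(t)=c_\beta\frac{(\cosh t)^{\beta/2}-1}{\beta}, \tag{13}
$$

with $\varphi_0(t)=\frac12\log\cosh t$. Each $\varphi_\beta$ is even and has positive derivative on $(0,\infty)$.

The divergence $d_\beta$ scales by $\tau^{\beta/2}$, by its formula in Lemma 1. Conversely, a scaling factor is multiplicative in $\tau$, and it is continuous by (13). It is therefore a power. Uniqueness of the transform in (13) forces $\nu$ to be a single atom.

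For the second part, the expected test loss of $G_{\tau e^t}$ has derivative

$$
-\int\tau^{\beta/2}\,\mathbb E\big[\sinh(\beta Z/2)\,\varphi_\beta'(Z)\big]\,d\nu(\beta)
$$

at $t=0$. For nonconstant $Z$, the expectation has the sign of $\beta$, which gives the directions of hedging. If the derivative vanishes for every $\tau$, then uniqueness of the transform shows that $\nu$ is concentrated at zero. In that case $t\mapsto\mathbb E\varphi_0(t-Z)$ is even and convex, so it is minimized at zero. ∎

Balanced penalties therefore do not by themselves prevent hedging. The logarithmic energy loss $\ell_0$ is singled out in two ways: among balanced losses, it alone has a scale invariant divergence, and it alone resists this form of hedging.

## 5 Discussion

We have determined all tempered proper losses that treat opposite location-scale errors equally. We finish with a consequence for CRP loss and some comments on scope.

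### 5.1 Weighted continuous ranked probability losses

**Corollary 1.** *Let $\ell$ be a proper balanced tempered loss on $\mathbb R$ that satisfies (2) without the term $\|f\|_\infty^N$. Then $\ell$ does not depend on the forecast.*

*Proof.* For normal distributions, the hypothesis implies that $d(G_\sigma,G_1)+d(G_1,G_\sigma)$ stays bounded as $\sigma\to0$. By (13), this sum equals

$$
\int(1+\sigma^{\beta/2})\,\varphi_\beta(\log\sigma)\,d\nu(\beta).
$$

The integrand tends to infinity for every $\beta$. By Fatou's lemma, $\nu=0$. ∎

A quantile-weighted CRP loss (Gneiting and Ranjan, 2011) with integrable weight is translation invariant and bounded by $C(|y|+\mathbb E|X|)$. So no nonzero integrable weight makes it symmetric in all location and scale families. This answers, for such weights, the closing question of Buchweitz et al. (2025). The same conclusion holds for weighted interval scores.

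A different modification does work. CRP loss is $\mathbb E|X-y|-\frac12\mathbb E|X-X'|$. Combining the same two expectations as

$$
\frac{\mathbb E|X-y|}{\sqrt{\mathbb E|X-X'|}}
$$

gives a strictly proper balanced loss. The arguments of Lemma 1 apply to it for all nondegenerate forecasts with finite mean, including finite ensembles.

### 5.2 Scope of the results

Condition (1) concerns forecasts of the correct shape. It does not say how two forecasts of a wrong shape are ranked. We also have not classified losses that violate (2).

Theorem 2 relies on errors that stretch different directions by different amounts. If only $S=\sigma I$ is allowed, then the losses $\mathbb E\|X-y\|^\beta/\sqrt{\mathbb E\|X-X'\|^\beta}$, $0<\beta\le2$, satisfy (1) in every dimension. The classification under this weaker requirement remains open.
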